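\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\UA}{U^{\mathrm{AIPW}}}
\newcommand{\LA}{L^{\mathrm{AIPW}}}
\newcommand{\WA}{W^{\mathrm{AIPW}}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Bot}{bot}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Much an AIPW Envelope Can Overstate Release Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

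\begin{abstract}
When a data release merges decision-time histories, a policy value or
comparison may be identified only up to a sharp interval. Lee, Zou, and Kosorok
enclose that interval in an AIPW envelope and show that the two always coincide
precisely when the action-coefficient set is coordinatewise two-level. We ask
how much wider the envelope can be otherwise.

We introduce an outcome-free defect $\kappa$, which vanishes exactly on
two-level sets, and prove that the envelope is at most $1+\kappa$ times as wide
as the sharp interval. The factor is best possible for every
$\kappa\in[0,1]$ and every integer $\kappa$. Over coefficient sets of dimension
$d$, the largest width ratio lies between $d$ and $d+1/d$, whatever the number
of actions and the behavior probabilities.

The AIPW score is not the best unbiased score for this purpose. The narrowest
envelope obtainable from any unbiased score has worst-case ratio exactly $d$
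and is sharp on every simplex. The results separate values from comparisons.
For the value of a policy that uses at most $k$ actions per history, the AIPW
ratio is at most $k+1$. For a comparison of two deterministic policies on $K$
actions, its worst case is exactly $K-1$, although the envelope for each of the
two values is sharp.
\end{abstract}

\section{Introduction}

In the KuaiRec study of Lee, Zou, and Kosorok \citep{lee2026release}, 240 policy
values and comparisons are evaluated from a release that keeps two coarse user
variables. Each evaluation has a sharp identification interval, defined by an
optimization over couplings of the potential outcomes. Each also has an
augmented inverse-probability-weighted (AIPW) envelope, which contains the sharp
interval and avoids that optimization. In 120 of the 240 cases, the envelope is
strictly wider. An evaluator who computes only the envelope therefore faces a
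question of attribution: how much of its width can be due to the method rather
than to the release?

The existing theory says when this excess, the \emph{AIPW slack}, vanishes for
all outcome distributions. It does so if and only if the extreme
action-coefficient vectors within a released record have at most two levels in
every coordinate \citep[Theorem~5.1]{lee2026release}. That criterion does not
distinguish a set that misses the condition narrowly from one that misses it in
every coordinate. We bound the ratio of the two widths for arbitrary coefficient
sets and arbitrary integrable outcomes. The main results are:

\begin{itemize}[leftmargin=1.25em,itemsep=2pt,topsep=3pt]
\item \textbf{A quantitative two-level theorem.}
An explicit defect $\kappa$ measures how far the coefficient set is from being
two-level. The slack at each endpoint is at most $\kappa/2$ times the sharp
width. The resulting ratio $1+\kappa$ cannot be improved for
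$\kappa\in[0,1]$ or for integer $\kappa$.

\item \textbf{A dimension bound.}
The worst ratio over coefficient sets of dimension $d$ is at least $d$ and at
most $d+1/d$. For each centrally symmetric set, we also determine its own worst
ratio to within an additive one.

\item \textbf{The best unbiased score.}
Optimizing over all unbiased scores gives an envelope that does not depend on
the behavior probabilities and has worst ratio exactly $d$. Contracting it by
the factor $1/d$ about a plug-in value gives an interval inside the sharp one.

\item \textbf{Values and comparisons.}
Sparse policy values have ratios bounded independently of the number $K$ of
actions. Comparisons of deterministic policies have worst ratio exactly $K-1$.
\end{itemize}

The sharp endpoints are multi-marginal transport values \citep{gao2025bridging}
of a kind studied in optimization with given marginals. There, a separable bound
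is exact on $0/1$ polytopes \citep{meilijson1979convex,natarajan2009persistency},
while the general problem is NP-hard \citep{chen2022marginals}. Comparing a
relaxation with the exact problem through a ratio of widths is standard for
bilinear functions \citep{boland2017gap}. For symmetric sets and symmetric
two-point outcomes, our ratio reduces to the one defining the $1$-summing
constant \citep{pietsch1967}, which also governs steering and measurement
incompatibility \citep{bluhm2022incompatibility,jencova2022steering}.
Appendix~\ref{app:positioning} explains what is borrowed from these lines of
work. We first fix the two intervals being compared.

\section{Sharp interval and AIPW envelope}
\label{sec:setting}

We work in the fixed-law setting of \citep{lee2026release}. An action
$A\in\{1,\ldots,K\}$ is independent of the potential outcomes
$Y(1),\ldots,Y(K)$ given a history $H$. The evaluator sees $A$, $Y=Y(A)$, and a
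deterministic function $G=R(H)$. For target policies $\pi_j$ and coefficients
$b_j$, put $\alpha_b(h)_a=\sum_jb_j\pi_j(a\mid h)$. At a released value $g$,
the quantity of interest is $\E\{\alpha_b(H)^\top Y(\cdot)\mid G=g\}$.

Fix $g$ and $b$. Throughout, the behavior probabilities $\mu_a>0$ are the same
for all histories released as $g$, and the identified marginals
$F_a=\operatorname{Law}\{Y(a)\mid G=g\}$ are integrable. We write $Y_a\sim F_a$.
The \emph{action-coefficient set} and its support function are
\[
  \cC:=\overline{\conv}\{\alpha_b(h):R(h)=g\},
  \qquad
  \sigma(y):=\max_{u\in\cC}u^\top y.
\]
Let $d$ be the affine dimension of $\cC$. Its points have a common coordinate
sum, so $d\le K-1$. We assume $d\ge1$, since otherwise every interval below is a
point.

By \citep[Theorem~4.2]{lee2026release}, the sharp interval $[L,U]$ is given by
\begin{equation}
  U=\sup_\gamma\E_\gamma\sigma(\mathbf Y),
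  \qquad
  L=-\sup_\gamma\E_\gamma\sigma(-\mathbf Y),
  \label{eq:sharp}
\end{equation}
where $\gamma$ ranges over joint laws of $\mathbf Y=(Y_1,\ldots,Y_K)$ with
marginals $F_a$. With the AIPW score $z_a(y;\xi)=\xi+e_a(y-\xi_a)/\mu_a$, the
envelope $[\LA,\UA]\supseteq[L,U]$ has endpoints
\begin{equation}
  \UA=\inf_{\xi\in\R^K}\sum_a\mu_a\E\,\sigma\{z_a(Y_a;\xi)\},
  \qquad
  \LA=-\inf_{\xi\in\R^K}\sum_a\mu_a\E\,\sigma\{-z_a(Y_a;\xi)\}.
  \label{eq:aipw}
\end{equation}
Write $W=U-L$ and $\WA=\UA-\LA$. When $W>0$, we call $\WA/W$ the
\emph{width ratio}.

Formulas \eqref{eq:sharp} and \eqref{eq:aipw} make sense for any compact convex
set. Negating all outcomes exchanges upper and lower endpoints and reverses
their signs. Translating $\cC$ by $o$ adds $\sum_ao_a\E Y_a$ to every endpoint,
and dilating $\cC$ rescales them all. Thus a small coefficient set can have as
large a width ratio as a big one.

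\section{Slack and the two-level defect}
\label{sec:defect}

Let $[l_a,r_a]$ be the range of coordinate $a$ on $\cC$, and let
$\Delta_a=r_a-l_a$. Call $a$ \emph{active} if $\Delta_a>0$. For active $a$, the
relative position of $u\in\cC$ in that range is $t_a(u):=(u_a-l_a)/\Delta_a$.
Define the \emph{two-level defect}
\begin{equation}
  \kappa:=\sup_{u\in\ext(\cC)}\ \sum_{a\text{ active}}\phi\{t_a(u)\},
  \qquad
  \phi(t):=\frac{2t(1-t)}{t^2+(1-t)^2}.
  \label{eq:defect}
\end{equation}
The function $\phi$ vanishes only at $0$ and $1$ and has maximum
$\phi(1/2)=1$. Hence $\kappa$ is a weighted count of the coordinates in which a
single extreme point takes an intermediate level. Since $l_a$ and $r_a$ are
attained at extreme points, $\kappa=0$ is equivalent to the two-level condition.

\begin{theorem}[Slack controlled by the two-level defect]
\label{thm:defect}
For all behavior probabilities and all integrable marginals,
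\[
  \UA-U\le\frac\kappa2\,W,
  \qquad
  L-\LA\le\frac\kappa2\,W.
\]
Consequently, $\WA\le(1+\kappa)W$.
\end{theorem}

At $\kappa=0$ this recovers the sufficiency half of the two-level theorem. For
$\kappa>0$, it shows that the total number of levels need not matter. Every
coordinate may take many values, provided that each extreme point is
intermediate in only a few coordinates. Because the bound is relative to $W$, it
remains informative for rare outcomes, where both intervals are short.

\begin{proposition}[Optimality of the defect bound]
\label{prop:defect-optimal}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
\item For every integer $j\ge0$, every $K\ge j+2$, and every $\mu$, there are a
coefficient set with $\kappa=j$ and marginals on $[0,1]$ for which the width
ratio equals $1+\kappa$.
\item For every $t\in(0,1)$, there are a three-action policy value with
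$\kappa=\phi(t)$ and binary marginals for which the width ratio tends to
$1+\kappa$ as $\mu\to(0,\frac12,\frac12)$ with $\mu_2=\mu_3$.
\end{enumerate}
\end{proposition}

In the example for part~(ii), each extreme point has at most one intermediate
coordinate, at relative position $t$ or $1-t$. The particular form of $\phi$ is
therefore forced by the problem.

\section{Slack and the dimension of the coefficient set}
\label{sec:dimension}

For softmax policies, nearly every coordinate of an extreme point may be
intermediate, so $\kappa$ can be of order $K$. The coefficient set may still
have low dimension, as when a policy mixes a few fixed action distributions
with history-dependent weights. We next give bounds suited to such sets.

\subsection{Upper bounds}

Define the \emph{summing ratio}
\begin{equation}
  \tau:=\max_{v\ge0:\ \sum_av_a\Delta_a>0}\
  \frac{\sum_av_a\Delta_a}{\max_{u,u'\in\cC}\sum_av_a|u_a-u'_a|}.
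  \label{eq:tau}
\end{equation}
The numerator lets each action choose its own most distant pair of coefficient
vectors. The denominator requires one pair to serve all actions.

\begin{theorem}[Dimension and summing bounds]
\label{thm:dimension}
For all behavior probabilities and all integrable marginals,
\[
  \WA\le\min\Bigl\{d+\frac1d,\ \tau+1\Bigr\}\,W.
\]
\end{theorem}

Neither bound involves the smallest behavior probability or the tails of the
outcomes. In particular, the envelope collapses to a point whenever the sharp
interval does.

\subsection{Matching outcome distributions}

For centrally symmetric sets, the numerator and denominator of \eqref{eq:tau}
are themselves the two widths under suitable outcomes.

\begin{proposition}[Exact widths for symmetric sets]
\label{prop:symmetric}
Suppose $\cC$ is centrally symmetric. Let $v\in[0,\frac12]^K$, and let $Y_a$
equal $\frac12\pm v_a$ with equal probabilities. Then, for every $\mu$,
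\[
  W=\max_{u,u'\in\cC}\sum_av_a|u_a-u'_a|,
  \qquad
  \WA=\sum_av_a\Delta_a.
\]
Hence the supremum of the width ratio over all marginals lies in
$[\tau,\tau+1]$.
\end{proposition}

For $1\le d\le K-1$, consider
\begin{equation}
  \cC_d:=\conv\{\pm(e_a-e_K):a=1,\ldots,d\}.
  \label{eq:cross}
\end{equation}
This set arises in comparing two deterministic policies when, at each history,
one of them takes action $K$ and the other takes one of the first $d$ actions.
Take $v_a=\frac12$ for $a\le d$ and $v_a=0$ otherwise.
Proposition~\ref{prop:symmetric} gives $W=1$ and $\WA=d$. Together with
Theorem~\ref{thm:dimension}, this proves the following.

\begin{corollary}[Worst ratio in a given dimension]
\label{cor:dimension}
For every $K>d\ge1$ and every $\mu$, the supremum of the width ratio over
$d$-dimensional coefficient sets and integrable marginals lies in $[d,d+1/d]$.
\end{corollary}

\section{The narrowest envelope from an unbiased score}
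\label{sec:score}

The envelope is valid because the AIPW score is unbiased for the
potential-outcome vector. We now ask how much of the slack another score could
remove. Call functions $Z_a:\R\to\R^K$ an \emph{unbiased score} if
$\sum_a\mu_aZ_a(y_a)=y$ for every $y\in\R^K$. Set $\zeta_a=\mu_aZ_a(0)$.
Evaluating the identity at zero and along each coordinate axis shows that the
unbiased scores are exactly
\[
  Z_a(y)=\frac{ye_a+\zeta_a}{\mu_a},
  \qquad
  \zeta_1,\ldots,\zeta_K\in\R^K,\quad\sum_a\zeta_a=0.
\]
This is the classical class of augmentations \citep{robins1994estimation},
applied to a vector. The AIPW score uses only the subfamily
$\zeta_a=\mu_a\xi-\xi_ae_a$. Optimizing over the full class gives
\begin{equation}
  U^\star=\inf_{\sum_a\zeta_a=0}\ \sum_a\E\,\sigma(Y_ae_a+\zeta_a),
  \qquad
  L^\star=-\inf_{\sum_a\zeta_a=0}\ \sum_a\E\,\sigma(-Y_ae_a-\zeta_a).
  \label{eq:star}
\end{equation}
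These convex problems involve no coupling, and the behavior probabilities have
cancelled. Subadditivity of $\sigma$ and the inclusion of the AIPW subfamily give
\[
  [L,U]\subseteq[L^\star,U^\star]\subseteq[\LA,\UA].
\]
Write $W^\star=U^\star-L^\star$.

\begin{theorem}[Exact worst case of the best unbiased score]
\label{thm:score}
Let $o$ be the center of the minimum-volume ellipsoid containing $\cC$ within
its affine hull, and let $\theta=\sum_ao_a\E Y_a$. For all integrable marginals,
\[
  \Bigl[\theta+\frac{L^\star-\theta}{d},\
        \theta+\frac{U^\star-\theta}{d}\Bigr]\subseteq[L,U].
\]
Hence $W^\star\le dW$, with equality for $\cC_d$ and the outcomes following
\eqref{eq:cross}. If $\cC$ is a simplex, then $[L^\star,U^\star]=[L,U]$.
\end{theorem}

Thus no unbiased score avoids the factor $d$ in the worst case, although the
gain on a particular set can be large. The inner interval also has a use that
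an outer bound lacks. If zero lies in its interior, then the released law does
not determine the sign of the evaluation, and no tighter bounding method can
certify it.

\section{Consequences for policy values and comparisons}
\label{sec:consequences}

\subsection{Sparse policy values}

\begin{corollary}[Values of top-$k$ policies]
\label{cor:sparse}
For the value of a policy that gives positive probability to at most $k$ actions
at each history, $\WA\le(k+1)W$. The ratio $k$ is attained in this class when
$K=k+1$. If the policy always gives probabilities $\frac34$ and $\frac14$ to two
actions, then $\WA\le\frac95W$.
\end{corollary}

The last case is the top-two policy used for KuaiRec in \citep{lee2026release}.
By translation, the same bounds cover a comparison with any policy that is
constant within the released record. Sparsity cannot be replaced by closeness
to uniform randomization. If $\cC$ is a $(K-1)$-dimensional Euclidean ball of
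radius $\varepsilon$ about the uniform policy, then
$\Delta_a=2\varepsilon\sqrt{1-1/K}$ and $\|u-u'\|_1\le2\varepsilon\sqrt K$.
With fair binary outcomes, Proposition~\ref{prop:symmetric} gives a ratio of at
least $\sqrt{K-1}$, however small $\varepsilon$ is.

\subsection{Comparisons of deterministic policies}

\begin{corollary}[Deterministic comparisons]
\label{cor:contrast}
For every $K\ge2$ and every $\mu$, the largest width ratio over comparisons of
two deterministic policies is exactly $K-1$. For $K\ge3$ and uniform behavior,
there is such a comparison, with fair binary outcomes, for which
$W^\star=W\le2$ and $\WA\ge K$.
\end{corollary}

For sharp intervals, bounding a comparison directly is never worse than
subtracting the intervals for its two values \citep{lee2026release}. For AIPW
envelopes, it can be worse by an arbitrarily large factor. In the example
$\cC_{K-1}$, each value is two-level, so its envelope is sharp and lies in
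$[0,1]$. Subtraction gives width at most $2$, whereas the direct envelope has
width $K-1$.

\section{Discussion}

The coefficient set alone limits how much of an envelope's width is slack. At
least a fraction
\[
  \frac{1}{\min\{1+\kappa,\ \tau+1,\ d+1/d\}}
\]
of that width is ambiguity that the release itself leaves. This guarantee is
available before any outcomes are seen. It is strong for sparse policy values
and for low-dimensional policy variation. For comparisons involving many
actions, most of the width can be an artifact. In that case it is worth using
\eqref{eq:star} and intersecting it with the interval obtained from the separate
values.

Two constants remain undetermined. We do not know whether the term $1/d$ in
Corollary~\ref{cor:dimension} can be removed for $d\ge2$. It can be removed for
$d=1$, where $\kappa=0$, and it is absent for the best unbiased score. We also
do not claim that $1+\kappa$ is optimal for nonintegral $\kappa>1$.

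\begin{thebibliography}{99}

\bibitem{lee2026release}
K.~Lee, Y.~Zou, and M.~R. Kosorok.
What a data release must preserve for off-policy evaluation.
arXiv:2610.15283, 2026.

\bibitem{gao2025bridging}
Z.~Gao, S.~Ge, and J.~Qian.
Bridging multiple worlds: multi-marginal optimal transport for causal
partial-identification problem.
arXiv:2406.07868, 2024.

\bibitem{meilijson1979convex}
I.~Meilijson and A.~N\'adas.
Convex majorization with an application to the length of critical paths.
\emph{Journal of Applied Probability}, 16:671--677, 1979.

\bibitem{natarajan2009persistency}
K.~Natarajan, M.~Song, and C.-P. Teo.
Persistency model and its applications in choice modeling.
\emph{Management Science}, 55:453--469, 2009.

\bibitem{chen2022marginals}
L.~Chen, W.~Ma, K.~Natarajan, D.~Simchi-Levi, and Z.~Yan.
Distributionally robust linear and discrete optimization with marginals.
\emph{Operations Research}, 70:1822--1834, 2022.

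\bibitem{boland2017gap}
N.~Boland, S.~S. Dey, T.~Kalinowski, M.~Molinaro, and F.~Rigterink.
Bounding the gap between the McCormick relaxation and the convex hull for
bilinear functions.
\emph{Mathematical Programming}, 162:523--535, 2017.

\bibitem{pietsch1967}
A.~Pietsch.
Absolut $p$-summierende Abbildungen in normierten R\"aumen.
\emph{Studia Mathematica}, 28:333--353, 1967.

\bibitem{bluhm2022incompatibility}
A.~Bluhm, A.~Jen\v{c}ov\'a, and I.~Nechita.
Incompatibility in general probabilistic theories, generalized spectrahedra,
and tensor norms.
arXiv:2011.06497, 2020.

\bibitem{jencova2022steering}
A.~Jen\v{c}ov\'a.
Assemblages and steering in general probabilistic theories.
arXiv:2202.09109, 2022.

\bibitem{robins1994estimation}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always
observed.
\emph{Journal of the American Statistical Association}, 89:846--866, 1994.

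\bibitem{sion1958}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{john1948}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on His 60th Birthday},
pages 187--204. Interscience, 1948.

\end{thebibliography}

\clearpage
\appendix

\section{A comparison principle for the two intervals}
\label{app:comparison}

This appendix reduces the upper bounds to the construction of measures on $\cC$
that satisfy one inequality per action. Apart from outcome distributions and
their couplings, all measures below are nonnegative and finitely supported. We
write $|\rho|$ for total mass and $\rho_a$ for the image of $\rho$ under
$u\mapsto u_a$.

\paragraph{Classical tools.}
We use Sion's minimax theorem \citep{sion1958} in the following form. If $P$ is
compact and convex, $Q$ is convex, and $\Psi$ is continuous and concave in
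$x\in P$ and continuous and convex in $y\in Q$, then
$\inf_y\max_x\Psi=\max_x\inf_y\Psi$.

We also use John's theorem \citep{john1948}. Translate a $d$-dimensional compact
convex set so that its minimum-volume enclosing ellipsoid is centered at zero,
and give its span the inner product for which that ellipsoid is the unit ball.
Then there is a measure $\varrho$ on unit vectors of the set such that
\begin{equation}
  |\varrho|=d,\qquad
  \int x\,d\varrho=0,\qquad
  \int\langle w,x\rangle x\,d\varrho=w
  \quad\text{for all $w$ in the span}.
  \label{eq:john}
\end{equation}
If the set is symmetric about zero, no translation is needed and $\varrho$ can
be taken symmetric.

\paragraph{Gluing.}
Suppose $(X^{(a)},Y_a)$, $a=1,\ldots,K$, are random pairs in which all $X^{(a)}$
have the same law on $\cC$. Draw $X$ from that law, and draw each $Y_a$ from its
conditional law given $X^{(a)}=X$. This produces a coupling of the $F_a$ with
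$-\sigma(-\mathbf Y)\le X^\top\mathbf Y\le\sigma(\mathbf Y)$. Therefore
\begin{equation}
  L\le\sum_a\E\{X^{(a)}_aY_a\}\le U.
  \label{eq:glue}
\end{equation}

\paragraph{Tail sums.}
For a measure $\lambda$ on $\R$ and $p\in[0,1]$, let $\Top_p(\lambda)$ and
$\Bot_p(\lambda)$ be the maximum and minimum of $\int x\,d\chi$ over measures
$\chi\le\lambda$ with $|\chi|=p|\lambda|$. The first is concave in $p$ and the
second is convex. The maximum selects the mass above a threshold, so
\begin{equation}
  \Top_p(\lambda)
  =\min_{c\in\R}\Bigl\{p|\lambda|c+\int(x-c)_+\,d\lambda\Bigr\}.
  \label{eq:top-dual}
\end{equation}

\begin{lemma}[Comparison principle]
\label{lem:comparison}
Let $\cC$ be any nonempty compact convex set, and fix the marginals. There is a
point $s\in\cC$ with the following property. Suppose measures $\rho,\rho'$ on
$\cC$ satisfy
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
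\item $\int u\,d\rho-\int u\,d\rho'=s$;
\item $\Top_p(\rho_a)-\Bot_p(\rho'_a)\ge p\,r_a$ at $p=t_a(s)$, for every
active $a$.
\end{enumerate}
Then $\UA\le|\rho|\,U-|\rho'|\,L$.
\end{lemma}

\paragraph{Proof.}
For a measure $\lambda$ on $\R$, let $M_a^+(\lambda)$ and $M_a^-(\lambda)$ be the
integrals of $xy$ under the comonotone and countermonotone couplings of
$\lambda$ with $|\lambda|F_a$. For $s\in\cC$, let $\omega_{a,s}$ be the
probability law on $\{l_a,r_a\}$ with mean $s_a$.

We first choose $s$. Subadditivity of $\sigma$ gives
\begin{equation}
  \UA\le\inf_\xi\Bigl[\sigma(\xi)
  +\sum_a\E\max\{l_a(Y_a-\xi_a),\,r_a(Y_a-\xi_a)\}\Bigr].
  \label{eq:box}
\end{equation}
Write $\sigma(\xi)=\max_{s\in\cC}s^\top\xi$. By the minimax theorem, for some
$s\in\cC$ the right side equals
\[
  \sum_a\inf_{\xi_a}
  \bigl[s_a\xi_a+\E\max\{l_a(Y_a-\xi_a),\,r_a(Y_a-\xi_a)\}\bigr].
\]
Suppose $l_a<s_a<r_a$. Couple $V\sim\omega_{a,s}$ comonotonically with $Y_a$, and
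take $\xi_a$ to be a $\{1-t_a(s)\}$-quantile of $F_a$. The maximum is then
$V(Y_a-\xi_a)$ almost surely, so the bracket equals
$\E(VY_a)=M_a^+(\omega_{a,s})$. If $s_a=l_a$ or $s_a=r_a$, the bracket tends to
$s_a\E Y_a=M_a^+(\omega_{a,s})$ as $\xi_a\to+\infty$ or $\xi_a\to-\infty$,
respectively. Hence
\begin{equation}
  \UA\le\sum_aM_a^+(\omega_{a,s}).
  \label{eq:two-point}
\end{equation}

Next we claim that, for every $a$,
\begin{equation}
  \Top_p(\omega_{a,s})\le\Top_p(\rho_a)-\Bot_p(\rho'_a)
  \quad\text{for all }p\in[0,1],
  \label{eq:all-p}
\end{equation}
with equality at $p=1$. For inactive $a$, both sides equal $ps_a$ by~(i). For
active $a$, the left side is linear on $[0,t_a(s)]$ and on $[t_a(s),1]$, and the
right side is concave. Both vanish at $p=0$, both equal $s_a$ at $p=1$ by~(i),
and (ii) is the inequality at $p=t_a(s)$. This proves the claim.

Put $p(z)=\Pr(Y_a>z)$. Since $y=\int_\R(\ind\{y>z\}-\ind\{z<0\})\,dz$ and $Y_a$
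is integrable, Fubini's theorem gives
\[
  M_a^+(\lambda)
  =\int_\R\bigl[\Top_{p(z)}(\lambda)-\ind\{z<0\}\Top_1(\lambda)\bigr]\,dz.
\]
The same formula holds for $M_a^-$ with $\Bot$ in place of $\Top$. Thus
\eqref{eq:all-p}, with its equality at $p=1$, yields
$M_a^+(\omega_{a,s})\le M_a^+(\rho_a)-M_a^-(\rho'_a)$. Finally, applying
\eqref{eq:glue} to the normalized measures gives
$\sum_aM_a^+(\rho_a)\le|\rho|U$ and $\sum_aM_a^-(\rho'_a)\ge|\rho'|L$; both are
trivial for a zero measure. Combine these with \eqref{eq:two-point}. \qed

\medskip
For lower bounds, we use the elementary direction of the row-mean formulation
in \citep[Appendix~C]{lee2026release}.

\begin{lemma}[Feasible selectors]
\label{lem:selectors}
Let $x^{(a)}:\R\to\cC$ be measurable, and put $s^{(a)}=\E x^{(a)}(Y_a)$ and
$\bar s=\sum_a\mu_as^{(a)}$. If $s^{(a)}_a=\bar s_a$ for every $a$, then
$\UA\ge\sum_a\E\{x^{(a)}_a(Y_a)Y_a\}$.
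\end{lemma}

\paragraph{Proof.}
In \eqref{eq:aipw}, bound $\sigma\{z_a(Y_a;\xi)\}$ below by
$x^{(a)}(Y_a)^\top z_a(Y_a;\xi)$. The terms containing $\xi$ sum to
$\sum_a\xi_a(\bar s_a-s^{(a)}_a)=0$. \qed

\section{Slack and the two-level defect}

\subsection{Proof of Theorem~\ref{thm:defect}}

Let $s$ be the point from Lemma~\ref{lem:comparison}. By Minkowski's theorem,
$s=\E X$ for a random vector $X$ with a finitely supported law $\nu$ on
$\ext(\cC)$. We add mass $m:=\kappa/2$ to $\nu$, placing it at the ends of the
coordinate ranges.

For active $a$, put $T_a=t_a(X)$, choose $x_a^-,x_a^+\in\cC$ with
$t_a(x_a^-)=0$ and $t_a(x_a^+)=1$, and set
\[
  \beta_a^-=\tfrac12\E\{\phi(T_a)T_a\},
  \qquad
  \beta_a^+=\tfrac12\E\{\phi(T_a)(1-T_a)\}.
\]
By \eqref{eq:defect}, $\beta:=\sum_a(\beta_a^-+\beta_a^+)\le m$. Define
\[
  \rho'=\sum_{a\text{ active}}
  \bigl(\beta_a^-\delta_{x_a^-}+\beta_a^+\delta_{x_a^+}\bigr)+(m-\beta)\delta_s,
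  \qquad
  \rho=\nu+\rho'.
\]
Then $|\rho'|=m$, $|\rho|=1+m$, and condition~(i) holds.

To verify condition~(ii), fix an active $a$ and let $p=t_a(s)=\E T_a$. Since
$\phi(T_a)\le\kappa$, we have $\beta_a^-\le mp$ and $\beta_a^+\le m(1-p)$.
Therefore
\[
  0\le mp-\beta_a^-\le m-\beta_a^--\beta_a^+,
\]
and there is a measure
$\chi_0\le\rho'-\beta_a^-\delta_{x_a^-}-\beta_a^+\delta_{x_a^+}$ of mass
$mp-\beta_a^-$. The function $q(t)=t^2/\{t^2+(1-t)^2\}$ takes values in $[0,1]$,
and direct expansion gives
\begin{equation}
  q(t)+\tfrac12\phi(t)(1-2t)=t,
  \qquad
  t\,q(t)+\tfrac12\phi(t)(1-t)=t.
  \label{eq:identities}
\end{equation}
Set
\[
  \chi'=\chi_0+\beta_a^-\delta_{x_a^-}\le\rho',
  \qquad
  \chi=\chi_0+\beta_a^+\delta_{x_a^+}+(q\circ t_a)\,\nu\le\rho.
\]
Then $|\chi'|=p|\rho'|$. The two identities in \eqref{eq:identities} give,
respectively,
\[
  |\chi|-|\chi'|=\E q(T_a)+\beta_a^+-\beta_a^-=p,
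  \qquad
  \int t_a\,d\chi-\int t_a\,d\chi'=\E\{T_aq(T_a)\}+\beta_a^+=p.
\]
In particular, $|\chi|=p|\rho|$. Since $u_a=l_a+\Delta_at_a(u)$,
\[
  \Top_p(\rho_a)-\Bot_p(\rho'_a)
  \ge\int u_a\,d\chi-\int u_a\,d\chi'
  =l_ap+\Delta_ap=p\,r_a.
\]
Lemma~\ref{lem:comparison} now gives $\UA\le(1+m)U-mL=U+mW$. Negating the
outcomes gives the lower endpoint. \qed

\subsection{Proof of Proposition~\ref{prop:defect-optimal}}

For part~(i), take $\cC_d$ from \eqref{eq:cross} with $d=j+1$. At a vertex
$\pm(e_a-e_K)$, coordinates $a$ and $K$ are at ends of their ranges, and the
other $d-1$ active coordinates are at midpoints. Thus $\kappa=j$.
Proposition~\ref{prop:symmetric}, proved in Appendix~\ref{app:symmetric}, gives
the ratio $d=1+\kappa$.

For part~(ii), let
\[
  \cC=\{u\in\R^3:\ u_1+u_2+u_3=1,\ 0\le u_2\le t,\ 0\le u_3\le1-t\}.
\]
Its four vertices are probability vectors. They are two-level in coordinates $2$
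and $3$, and their first coordinates are $0,t,1-t,1$. Hence $\kappa=\phi(t)$.
Take $Y_1\sim\operatorname{Bernoulli}(t)$, $Y_2=0$, and $Y_3=1$. The range of
$u^\top\mathbf Y$ over $\cC$ is $[1-t,1]$ when $Y_1=1$ and $[0,1-t]$ when
$Y_1=0$. Therefore
\[
  W=t^2+(1-t)^2=\frac1{1+\kappa}.
\]

Let $\mu_2=\mu_3$ and $\varepsilon=\mu_1t(1-t)/(1-\mu_2)\le t(1-t)$. The
selectors
\[
\begin{aligned}
  x^{(1)}(1)&=(1,0,0), & x^{(2)}&\equiv(t-\varepsilon,\ \varepsilon,\ 1-t),\\
  x^{(1)}(0)&=(0,t,1-t), & x^{(3)}&\equiv(t+\varepsilon,\ 0,\ 1-t-\varepsilon)
\end{aligned}
\]
take values in $\cC$ and have $\bar s=(t,\varepsilon,1-t-\varepsilon)$. They
satisfy the condition of Lemma~\ref{lem:selectors}, so $\UA\ge1-\varepsilon$.
Replacing each $Y_a$ by $1-Y_a$ and exchanging actions $2$ and $3$ produces the
same example with $1-t$ in place of $t$. Its upper AIPW endpoint is $1-\LA$, so
$\LA\le\varepsilon$. The width ratio thus lies between
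$(1-2\varepsilon)(1+\kappa)$ and $1+\kappa$, and $\varepsilon\to0$ as
$\mu_1\to0$. \qed

\section{Slack and the dimension of the coefficient set}

\subsection{Reduction to a symmetric set}

Let $\cD=(\cC-\cC)/2$. This set is symmetric about zero and has dimension $d$.
For active $a$, the linear function $f_a(x)=2x_a/\Delta_a$ has range $[-1,1]$ on
$\cD$.

\begin{lemma}[Symmetric criterion]
\label{lem:criterion}
Let $\Lambda>0$. Suppose that, for each $s\in\cD$, there is a measure $\rho$ on
$\cD$ with $|\rho|=\Lambda$ and $\int x\,d\rho=s$ such that
\begin{equation}
  \int|f-c|\,d\rho\ge1-\Lambda c\,f(s)
  \label{eq:absolute}
\end{equation}
for all $f\in\{\pm f_a:a\text{ active}\}$ and $0\le c<1/\Lambda$. Then
$\WA\le\Lambda W$.
\end{lemma}

\paragraph{Proof.}
The support function of $\cD$ is $\{\sigma(y)+\sigma(-y)\}/2$. Using a common
baseline in \eqref{eq:aipw} and a common coupling in \eqref{eq:sharp} gives
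\[
  \WA\le2\UA(\cD),\qquad W\ge2U(\cD),
\]
where the argument $\cD$ indicates that the endpoint is computed for that set.
It remains to prove $\UA(\cD)\le\Lambda U(\cD)$.

Take $s$ from Lemma~\ref{lem:comparison} applied to $\cD$, and take the
corresponding $\rho$. Because $\int(f-c)\,d\rho=f(s)-\Lambda c$, inequality
\eqref{eq:absolute} is equivalent to
\begin{equation}
  2\int(f-c)_+\,d\rho\ge(1-\Lambda c)\{1+f(s)\}.
  \label{eq:positive}
\end{equation}
The form \eqref{eq:positive} is trivial for $c\ge1/\Lambda$, and the form
\eqref{eq:absolute} is unchanged by $(f,c)\mapsto(-f,-c)$. Both therefore hold
for every real $c$. For $f=f_a$, the relative position of $s$ in its coordinate
range is $p=\{1+f(s)\}/2$, and \eqref{eq:positive} reads
\[
  p\Lambda c+\int(f-c)_+\,d\rho\ge p
  \qquad(c\in\R).
\]
By \eqref{eq:top-dual}, $\Top_p(\rho_a)\ge p\Delta_a/2$. This is condition~(ii)
of Lemma~\ref{lem:comparison} for $\cD$ with $\rho'=0$. \qed

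\subsection{Proof of Theorem~\ref{thm:dimension}}

Fix $s\in\cD$ and $f\in\{\pm f_a\}$, and write $t=f(s)$. We verify
Lemma~\ref{lem:criterion} for each of the two constants, with a measure that
does not depend on $f$ or $c$.

\paragraph{The summing bound.}
By \eqref{eq:tau}, every probability vector $w$ on the active actions satisfies
$\max_{x\in\cD}\sum_aw_a|f_a(x)|\ge1/\tau$. Apply the minimax theorem to the
convex hull of $\{(|f_a(x)|)_a:x\in\cD\}$, which is compact. Some point of that
hull has all coordinates at least $1/\tau$. After scaling and symmetrizing, we
obtain a symmetric measure $\rho_0$ on $\cD$ with $|\rho_0|=\tau$ and
$\int|f_a|\,d\rho_0\ge1$ for all active $a$.

Take $\rho=\delta_s+\rho_0$ and $\Lambda=\tau+1$. Symmetry gives
$\int|f-c|\,d\rho_0\ge\int|f|\,d\rho_0\ge1$. For $0\le c<1/\Lambda$, we also have
$|t-c|\ge(-t)_+\ge-\Lambda ct$. Adding the two inequalities proves
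\eqref{eq:absolute}.

\paragraph{The dimension bound.}
If $d=1$, then $\kappa=0$ and Theorem~\ref{thm:defect} applies. Let $d\ge2$, and
take a symmetric measure $\varrho$ satisfying \eqref{eq:john} for $\cD$. Set
\[
  \lambda=1-\frac1d,\qquad
  \Lambda=d+\frac1d,\qquad
  y(x)=\lambda\langle s,x\rangle,\qquad
  \rho=(1+y)\,\varrho+\frac1d\,\delta_s.
\]
Since $\cD$ lies in the unit ball, $\rho$ is nonnegative. By \eqref{eq:john},
$|\rho|=\Lambda$ and $\int x\,d\rho=s$. Also,
\[
  V:=\int f^2\,d\varrho\ge1,\qquad
  \int fy\,d\varrho=\lambda t,\qquad
  \int y^2\,d\varrho\le\lambda^2.
\]
The first inequality holds because $V$ is the squared Euclidean norm of $f$, and
$f$ attains the value $1$ in the unit ball. Fix $0\le c<1/\Lambda$.

Suppose first that $t\ge0$. On $\cD$ we have $|f-c|\ge f(f-c)$, and odd moments
of $\varrho$ vanish. Hence
\[
  \int|f-c|\,d\rho\ge\int f(f-c)(1+y)\,d\varrho
  =V-c\lambda t\ge1-\Lambda ct,
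\]
which is \eqref{eq:absolute}.

Now suppose that $t<0$. Put $\eta=|f|\in[0,1]$ and
$z=y\operatorname{sgn}f$, with $\operatorname{sgn}0=1$. Dropping the atom at $s$
and using symmetry,
\begin{equation}
  2\int(f-c)_+\,d\rho
  \ge\int(\eta-c)_+(1+z)\,d\varrho
  \ge\int(\eta-c)_+(\eta+z)\,d\varrho.
  \label{eq:fold}
\end{equation}
Checking $\eta\le c$ and $\eta\ge c$ separately shows that
$0\le(1-c)\eta-(\eta-c)_+\le c(1-\eta)$. Therefore
\begin{equation}
\begin{aligned}
  (\eta-c)_+(\eta+z)
  &\ge(1-c)\eta(\eta+z)-c(1-\eta)|\eta+z|\\
  &\ge(1-c)\eta(\eta+z)
   -\frac c2\Bigl\{\frac{(1-\eta)^2}{\Lambda-1}+(\Lambda-1)(\eta+z)^2\Bigr\}.
\end{aligned}
\label{eq:pointwise}
\end{equation}
Let $Q=\int\eta(\eta+z)\,d\varrho=V+\lambda t$, so that $Q\ge1+t$. The other two
terms satisfy
\[
  \int(1-\eta)^2\,d\varrho\le\int(1-\eta^2)\,d\varrho\le d-1,
  \qquad
  \int(\eta+z)^2\,d\varrho\le V+2\lambda t+\lambda^2\le2Q-(1-\lambda^2).
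\]
Integrating \eqref{eq:pointwise} and using \eqref{eq:fold} gives
\[
  2\int(f-c)_+\,d\rho
  \ge(1-\Lambda c)Q
  +\frac{c}{2(\Lambda-1)}\bigl\{(\Lambda-1)^2(1-\lambda^2)-(d-1)\bigr\}.
\]
For $d\ge2$, we have $(\Lambda-1)^2\ge(d-1)^2+1\ge d^2/2$ and
$1-\lambda^2=(2d-1)/d^2$. Their product is at least $d-\frac12$, so the
expression in braces is positive. Since $Q\ge1+t$, this proves
\eqref{eq:positive}, and hence \eqref{eq:absolute}. \qed

\subsection{Proof of Proposition~\ref{prop:symmetric}}
\label{app:symmetric}

Translate the center of $\cC$ to zero. Then $\sigma$ is a seminorm and
$\sigma(e_a)=\Delta_a/2$. The points of $\cC$ now have coordinate sum zero, so
adding a multiple of $\ind$ to the argument does not change $\sigma$.

Under any coupling, $\sigma(\pm\mathbf Y)\le N:=\max_{u\in\cC}\sum_av_a|u_a|$.
Let $\epsilon\in\{\pm1\}^K$ be a sign pattern of a maximizer. The coupling that
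gives equal probability to $\frac12\ind\pm(\epsilon_av_a)_a$ attains the bound.
Thus $W=2N$, which is the stated formula because $\cC-\cC=2\cC$.

The baseline $\xi=\frac12\ind$ gives
$\mu_a\sigma\{\pm z_a(Y_a;\xi)\}=v_a\Delta_a/2$, so $\WA\le\sum_av_a\Delta_a$.
Conversely, for any $\zeta_a$, put $w=\frac12e_a+\zeta_a$. The triangle
inequality gives
\[
  \E\,\sigma\{\pm(Y_ae_a+\zeta_a)\}
  =\tfrac12\{\sigma(w+v_ae_a)+\sigma(w-v_ae_a)\}
  \ge\sigma(v_ae_a)=v_a\Delta_a/2.
\]
Since $W^\star\le\WA$, it follows that
\begin{equation}
  W^\star=\WA=\sum_av_a\Delta_a.
  \label{eq:symmetric-star}
\end{equation}
A maximizer in \eqref{eq:tau} can be rescaled into $[0,\frac12]^K$, so the ratio
$\tau$ is attained. Theorem~\ref{thm:dimension} supplies the upper bound
$\tau+1$. \qed

\section{Unbiased scores and policy classes}

\subsection{Proof of Theorem~\ref{thm:score}}

The measurable maps $x^{(a)}:\R\to\cC$ form a convex, weak$^*$-compact subset of
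$L^\infty(F_a;\R^K)$. Since $Y_a$ is integrable, the functional
\[
  \sum_a\E\{x^{(a)}(Y_a)^\top(Y_ae_a+\zeta_a)\}
\]
is affine and weak$^*$-continuous in these maps, and it is affine in $\zeta$.
Choosing pointwise maximizers from increasingly fine finite nets of $\cC$ shows
that its maximum over the maps is the objective defining $U^\star$. Its infimum
over $\sum_a\zeta_a=0$ is $-\infty$ unless the means $\E x^{(a)}(Y_a)$ coincide.
The minimax theorem therefore gives maps $x^{(a)}$ and a point $s\in\cC$ with
\begin{equation}
  \E x^{(a)}(Y_a)=s\quad\text{for all }a,
  \qquad
  U^\star=\sum_a\E\{x^{(a)}_a(Y_a)Y_a\}.
  \label{eq:star-primal}
\end{equation}

Translate $\cC$ so that $o=0$. This subtracts $\theta$ from every endpoint. Take
$\varrho$ from \eqref{eq:john} for the translated set, and for $u\in\cC$ define
\[
  P_u(dx)=\frac{1+\langle u,x\rangle}{d}\,\varrho(dx).
\]
Since $\cC$ lies in the unit ball, $P_u$ is a probability law on $\cC$. It has
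mean $u/d$ and is affine in $u$. Take the maps in \eqref{eq:star-primal} for the
translated set and, given $Y_a$, draw $X^{(a)}$ from $P_{x^{(a)}(Y_a)}$. By
affinity, every $X^{(a)}$ has the same law $P_s$. Hence \eqref{eq:glue} gives
\[
  U\ge\sum_a\E\{X^{(a)}_aY_a\}=\frac{U^\star}{d}.
\]
Negating the outcomes gives $L\le L^\star/d$. Undoing the translation proves the
inclusion. Equality of widths for $\cC_d$ follows from
\eqref{eq:symmetric-star}.

If $\cC$ is a simplex, let $P_u$ instead be the unique law on its vertices with
mean $u$. This law is again affine in $u$, and the same argument gives
$U\ge U^\star$ and $L\le L^\star$. \qed

\subsection{Proof of Corollary~\ref{cor:sparse}}

Every extreme point of $\cC$ lies in the closure of the set of policy vectors,
so it has at most $k$ nonzero coordinates. Since $\cC$ is nonnegative, a zero
coordinate is at the lower end of its range. Thus $\kappa\le k$, and
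Theorem~\ref{thm:defect} applies. For $K=k+1$, the vertices of
$(\ind+\cC_k)/(k+1)$ are probability vectors with $k$ nonzero coordinates. This
set has the same width ratios as $\cC_k$, so the ratio $k$ is attained.

For the top-two policy, a coordinate equal to $0$ or $\frac34$ is at an end of
its range. The single coordinate equal to $\frac14$ is either at an end or has
relative position $\frac13$. Hence $\kappa\le\phi(\frac13)=\frac45$. \qed

\subsection{Proof of Corollary~\ref{cor:contrast}}

Each coefficient vector is zero or has the form $e_a-e_{a'}$ with $a\ne a'$. A
vector of the second kind has two coordinates at ends of their ranges. Suppose
zero is an extreme point, and draw an arc $a\to a'$ for each vector $e_a-e_{a'}$
that occurs. A directed cycle would express zero as an average of nonzero points
of $\cC$, so there is none. The graph has an arc because $d\ge1$, and it
therefore has a source and a sink that are distinct. At the source $l_a=0$, and
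at the sink $r_a=0$. In every case an extreme point has at most $K-2$
intermediate coordinates. Thus $\kappa\le K-2$ and $\WA\le(K-1)W$. Equality
holds for $\cC_{K-1}$.

For the second claim, take $\cC=\conv\{e_a-e_{a+1}:a=1,\ldots,K\}$, with indices
modulo $K$. Up to scaling, the only linear relation among these vectors is that
they sum to zero, so they are affinely independent. Theorem~\ref{thm:score}
gives $W^\star=W$, and $W\le2$ for binary outcomes. The selectors
$x^{(a)}(1)=e_a-e_{a+1}$ and $x^{(a)}(0)=e_{a-1}-e_a$ have
$s^{(a)}=(e_{a-1}-e_{a+1})/2$. Thus $s^{(a)}_a=0$, and $\bar s=0$ under uniform
behavior. Lemma~\ref{lem:selectors} gives $\UA\ge K/2$. Replacing each $Y_a$ by
$1-Y_a$ preserves the marginals and shows that $\LA=-\UA$. \qed

\section{Positioning and scope}
\label{app:positioning}

\paragraph{Release ambiguity.}
The coefficient set, the sharp formula \eqref{eq:sharp}, the envelope
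\eqref{eq:aipw}, and the two-level criterion are due to Lee, Zou, and Kosorok
\citep{lee2026release}. They also express the slack as an infimum over baselines
and couplings, but do not bound it relative to the sharp width. Their
sufficiency proof passes to extreme points and glues the action rows, and we use
both steps.

\paragraph{Optimization with given marginals.}
For a $0/1$ polytope, the right side of \eqref{eq:box} is the bound of Meilijson
and N\'adas \citep{meilijson1979convex}, and \eqref{eq:two-point} corresponds to
its concave maximization form \citep{natarajan2009persistency}. Chen et al.\
\citep{chen2022marginals} prove hardness for general polytopes and identify
further classes that can be solved exactly. Our proofs of
Theorems~\ref{thm:defect} and~\ref{thm:dimension} pass through \eqref{eq:box} and
do not use the constant coordinate sum. They therefore also give approximation
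guarantees for this separable bound on arbitrary compact convex sets. We are not
aware of earlier guarantees of this kind. Boland et al.\ \citep{boland2017gap}
bound an analogous width ratio for a different problem, the McCormick relaxation
of a bilinear function on a cube.

\paragraph{Summing constants and hidden-state models.}
The ratio $\tau$ is the $1$-summing constant of the norm given by the support
function of $\cD$, restricted to multiples of the coordinate functionals. The
measure $\rho_0$ is a Pietsch measure \citep{pietsch1967}. The bound $\tau\le d$
and the extremality of cross-polytopes are classical. They appear in
\citep{bluhm2022incompatibility,jencova2022steering} as noise thresholds for
dichotomic measurements, and for dichotomic assemblages whose barycenter is the
center of a symmetric state space. Gluing rows through a common law, as in the
proof of Theorem~\ref{thm:score}, is the hidden-state construction of that
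literature. These results account for the outcomes in
Proposition~\ref{prop:symmetric}. For general marginals, the point $s$ can lie
anywhere in the coefficient set, and each AIPW row is tied to the others through
only one coordinate. The identities \eqref{eq:identities} and the damped tilt of
John's measure address this situation.

\paragraph{Scope boundaries.}
All results concern population intervals at a single decision point, with
behavior constant within the released record. They do not address the sampling
error of an estimated envelope. That error may differ between \eqref{eq:aipw}
and \eqref{eq:star}, which optimize over $K$ and $K(K-1)$ parameters,
respectively. The defect gives an upper bound only: splitting an action into
many identical copies can increase $\kappa$ without changing $d$.

\end{document}
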